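# Safe Exploration for Reinforcement Learning from Human Feedback without Fisher Non-Degeneracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe exploration requires every policy executed during training to satisfy the harmlessness constraints. For general parameterized policies, the known global guarantees assume non-degenerate Fisher information, which presupposes that the current policy already explores. We remove this assumption. We require instead that the $d$-dimensional score of the policy represent advantage functions, including those of continuations that switch between members of the class. We need no coverage condition, constraint qualification, reset, or model of the dynamics.

Starting from a policy with margin $\nu$, our algorithm executes $\widetilde O(d)$ distinct policies. With high probability all of them are strictly feasible members of the class, and the output is $\varepsilon$-optimal among all feasible policies. For a fixed discount factor, links and number of constraints, it uses $\widetilde O(d^3\nu^{-2}\varepsilon^{-2})$ trajectories and $\widetilde O(d^2\nu^{-2}\varepsilon^{-2})$ human queries. The query bound is optimal up to logarithms, even among algorithms that ignore safety. Without constraints, the result lowers the dimension dependence for online learning with linearly realizable action values from $d^7$ to $d^3$, under a weaker assumption and weaker feedback. The guarantees are statistical: the running time can be exponential in $d$.

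## 1 Introduction

Safe reinforcement learning from human feedback (Safe-RLHF) maximizes helpfulness under harmlessness constraints, using only binary judgments of trajectories (Dai et al., 2023). Chen et al. (2026) ask for more than a feasible output. In their problem, SafeX-RLHF, each policy used to collect data must also be feasible. Building on the log-barrier analysis of Ni and Kamgarpour (2025), they obtain a global guarantee with $\widetilde O(\varepsilon^{-6}+d^3\varepsilon^{-5})$ trajectories and $\widetilde O(\varepsilon^{-8}+d^5\varepsilon^{-7})$ queries.

**These guarantees assume away the need to explore.** Their cost is polynomial in $1/\mu_F$, where $\mu_F$ bounds the nonzero eigenvalues of the Fisher information from below. For a softmax policy, these eigenvalues can be exponentially small when a useful state is rarely reached, and they vanish as the policy becomes deterministic. Moreover, when the assumptions are imposed on the whole parameter space, every policy in the class already meets the resulting optimality bound (Proposition 4.1). The basic question therefore remains: can a learner safely discover good behavior that its initial policy almost never displays?

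There are two obstacles. First, exploration methods usually optimize a bonus for novelty. A policy class that represents the advantages of the true rewards need not represent those of a bonus. Second, the feasible parameters form an unknown nonconvex set. A safe learner must find its way through this set, and gradients may be too small to indicate a direction.

We resolve both obstacles. The contributions are the following.

- **Evaluation with few executions.** We give a procedure that accurately evaluates any adaptive sequence of policies while executing only $\widetilde O(d)$ of them (Theorem 4.1). It rests on a function of three policies that has two different linear factorizations.
- **Safe exploration with global optimality.** The policy class contains a path whose values follow the segment from the initial policy to the constrained optimum (Lemma 4.2). A search driven by the evaluation procedure therefore reaches a near-optimal policy without executing an infeasible one (Theorems 4.2 and 4.3).
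- **Optimal use of human feedback.** The number of queries is optimal in $d$, $\nu$ and $\varepsilon$ (Corollary 4.1 and Theorem 4.4). The algorithm also has $\widetilde O(\sqrt{d^3K}/\nu)$ regret over $K$ episodes, with no violation.

Appendix A discusses earlier work and the ideas that we borrow from it.

## 2 SafeX-RLHF

**CMDP.** The state and action spaces are finite. The transition kernel and the initial distribution are unknown. The discount factor is $\gamma\in(0,1)$, and $\bar G=1/(1-\gamma)$. The unknown functions $r_0,\dots,r_m:\mathcal S\times\mathcal A\to[0,1]$ measure helpfulness ($i=0$) and harmlessness ($i\ge1$). Write

$$\mu^\pi(f)=\mathbb E_\pi\sum_{t\ge0}\gamma^tf(s_t,a_t),\qquad V_i(\pi)=\mu^\pi(r_i),$$

and let $Q_i^\pi$ and $A_i^\pi$ be the action-value and advantage functions of $r_i$.

**Problem.** Given thresholds $b_1,\dots,b_m\in(0,\bar G)$, the goal is

$$\max_\pi V_0(\pi)\quad\text{subject to}\quad V_i(\pi)\ge b_i,\quad i=1,\dots,m.\tag{OP}$$

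The maximum ranges over all policies. It is attained by a stationary policy $\pi^*$ (Altman, 1999).

**Policies.** The learner has a known class $\{\pi_\theta:\theta\in\mathbb R^d\}$ of strictly positive policies, with score $\psi_\theta(s,a)=\nabla_\theta\log\pi_\theta(a|s)$. We identify a parameter with its policy and write $f(s,\theta)=\sum_a\pi_\theta(a|s)f(s,a)$. Executing $\theta$ returns a fresh trajectory $\tau$ of length $H$ from the initial distribution. The learner cannot reset the environment or control its randomness.

**Human feedback.** Let $R_i(\tau)=\sum_{t<H}\gamma^tr_i(s_t,a_t)$. A query of type $i$ on $\tau$ returns an independent bit with mean $\sigma_i(R_i(\tau)-b_i)$. For $i\ge1$ this is an absolute harmlessness judgment. For $i=0$ it is a helpfulness comparison with one stored trajectory $\tau_{\rm ref}$, so that $b_0=R_0(\tau_{\rm ref})$. These are two of the three channels of Chen et al. (2026). Put $U_i=V_i-b_i$, and note that $|U_i|\le\bar G$.

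**Assumption 2.1 (Links).** Each $\sigma_i$ is known, continuous and strictly increasing on $[-\bar G,\bar G]$, and its inverse is $L$-Lipschitz.

Since links take values in $[0,1]$, this forces $L\ge2\bar G$.

**Safe exploration.** An algorithm *explores safely* if every policy it executes belongs to the class and is feasible for (OP). In particular, it may not run an infeasible policy with small probability and count the mixture as feasible.

**Assumption 2.2 (Feasible initialization).** A parameter $\theta_0$ and a number $\nu\in(0,\bar G]$ are known, with $U_i(\theta_0)\ge\nu$ for all $i\ge1$.

We set $\Lambda=\max\{1,\ \max_{s,a}\log(1/\pi_{\theta_0}(a|s))\}$.

**Regularity of the value functions.** We use the usual smoothness condition.

**Assumption 2.3 (Policy smoothness).** For all $\theta,s,a$, we have $\|\psi_\theta(s,a)\|\le M_g$ and $\|\nabla_\theta\psi_\theta(s,a)\|\le M_h$.

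For any bounded reward with value $V$ and advantage $A$, the performance difference lemma (Kakade and Langford, 2002) and the policy gradient theorem (Sutton et al., 1999) state that

$$V(\pi)-V(\theta)=\mu^\pi(A^\theta),\qquad \nabla V(\theta)=\mu^\theta(A^\theta\psi_\theta).\tag{1}$$

Hence each $V_i$ is Lipschitz with constant $L_V=M_g\bar G^2$. Its gradient is Lipschitz with constant $M_V=(M_g^2+M_h)\bar G^2$ (Chen et al., 2026, Lemma 2.1). Unmarked norms are Euclidean.

## 3 Algorithm Development

The algorithm has three layers. The first estimates the values of an executed policy. The second infers the values of most policies without executing them. The third searches outward from $\theta_0$.

### 3.1 Estimations from human feedback

Inverting the link on an empirical frequency gives a biased estimate of a return. The multilevel method of Giles (2008) makes this bias negligible at logarithmic cost.

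**Lemma 3.1 (Values of an executed policy).** Let Assumption 2.1 hold, and let $2\gamma^H\bar G\le\xi\le\bar G$. By executing only $u$, one can estimate all of $U_0(u),\dots,U_m(u)$ within $\xi$ with probability at least $1-\beta$. This takes $\widetilde O(L^2/\xi^2)$ trajectories and $\widetilde O((m+1)L^2/\xi^2)$ queries, with logarithmic dependence on $1/\beta$.

### 3.2 Evaluating a policy without executing it

Let $\phi=\psi_{\theta_0}$. From a trajectory we compute

$$x(\tau)=\Big(1,\ \sum_{t<H}\gamma^t\phi(s_t,a_t)\Big)\in\mathbb R^{d+1},\qquad z(\tau,u)=\sum_{t<H}\gamma^t\big(\phi(s_t,u)-\phi(s_t,a_t)\big)\in\mathbb R^d .$$

The second vector can be computed for every parameter $u$, whichever policy produced $\tau$.

The central object is the *cross advantage*

$$C_i(\pi,u,v)=\mu^\pi(f),\qquad f(s,a)=Q_i^v(s,u)-Q_i^v(s,a).$$

Here $\pi$ generates the states, $u$ proposes alternative actions, and $v$ is the continuation by which they are judged. By (1), and by averaging over $a\sim\pi_u(\cdot|s)$,

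$$C_i(\pi,u,u)=U_i(u)-U_i(\pi),\qquad C_i(u,u,v)=0.\tag{2}$$

Lemma 4.1 will show that there are unknown vectors $w_i^v$ and $\omega_i^{u,v}$ with

$$C_i(\pi,u,v)\ \approx\ \big\langle\mathbb E_\pi z(\tau,u),\,w_i^v\big\rangle\ \approx\ \big\langle\mathbb E_\pi x(\tau),\,\omega_i^{u,v}\big\rangle.\tag{3}$$

To see how this helps, ignore all errors and suppose that $u_1,u_2,\dots$ have been executed. Call a vector *null* if it is orthogonal to every $w_i^v$. Suppose that $\sum_jc_j=1$ and that $D=\sum_jc_j\mathbb E_{u_j}z(\tau,u)$ is known to be null. Then the first identity in (2) and the first factorization give $U_i(u)=\sum_jc_jU_i(u_j)$, so $u$ need not be executed.

If no such $c$ exists, we execute $u$. There are two possible outcomes.

- The vector $\mathbb E_ux$ lies outside the span of the vectors $\mathbb E_{u_j}x$. Then that span grows.
- We have $\mathbb E_ux=\sum_jc_j\mathbb E_{u_j}x$ for some $c$. Then (3) gives $\langle D,w_i^v\rangle=C_i(u,u,v)=0$ for **every** $v$. So $D$ is null, and the span of the known null vectors grows.

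Each outcome can occur at most $d+1$ times.

For a version that tolerates noise, fix a small $\chi>0$. Say that a vector $y$ is *spanned* by $y_1,\dots,y_k$ if $\|y-\sum_jc_jy_j\|\le\chi$ for some $c$ with $\|c\|\le1$. The parameters $\chi,n,\xi,J,\beta$ are set in Section 3.3.

> **Algorithm 1: Evaluator with accuracy $\eta$.**
> Keep a list of *anchors* $u_j$ and a list of *null vectors*, both initially empty. With each anchor, store the averages $\hat x_j$ and $\hat z_j(\cdot)$ of $x(\tau)$ and $z(\tau,\cdot)$ over its trajectories, and its value estimates $\hat U(u_j)$. On a request $u$:
>
> 1. Look for $c$ such that $\|c\|\le1$, $|1-\sum_jc_j|\le\chi$, and $\sum_jc_j\hat z_j(u)$ is spanned by the null vectors. If there is one, return $\sum_jc_j\hat U(u_j)$.
> 2. Otherwise *deploy* $u$. Draw $n$ trajectories and form $\hat x$ and $\hat z(\cdot)$. On further trajectories, compute $\hat U(u)$ by Lemma 3.1 with accuracy $\xi$ and failure probability $\beta/(4J)$.
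> 3. If $\hat x$ is not spanned by the vectors $\hat x_j$, make $u$ an anchor. If it is spanned, with coefficients $c$, append $D=\sum_jc_j\hat z_j(u)$ to the null vectors.
> 4. Return $\hat U(u)$.

### 3.3 Growing the safe set

The neighbors of a policy with positive margin are feasible, so they can be submitted to the evaluator. The evaluator's sample cost does not grow with the number of requests. We can therefore search an entire connected region.

Fix $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. Phase $\ell=0,1,\dots$ uses

$$\eta_\ell=\nu2^{-\ell}/4,\qquad\Delta_\ell=2\bar G\,2^{-\ell}.$$

Let $\ell_*$ be the first phase with $\Delta_\ell\le\varepsilon$. Put $\eta_*=\eta_{\ell_*}$, which is of order $\nu\varepsilon/\bar G$.

With $B$ the norm bound of Assumption 4.1 below, define the grid

$$\mathcal G=\{u\in\theta_0+h\mathbb Z^d:\|u-\theta_0\|_\infty\le\varrho+h\},\qquad h=\frac{\eta_*}{4L_V\sqrt d},\qquad\varrho=\frac{8\sqrt{m+1}\,B\bar G\Lambda}{\eta_*}.$$

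Two grid points are *neighbors* if their $\ell_\infty$ distance is at most $h$. The values of neighbors differ by at most $\eta_*/4$.

> **Algorithm 2: Safe expansion.**
> Draw $\tau_{\rm ref}$ from $\theta_0$. Set $S_0=\{\theta_0\}$ and $T_0=-\infty$. For $\ell=0,\dots,\ell_*$:
>
> 1. Start a new evaluator with accuracy $\eta_\ell$. Put the points of $S_\ell$ in a queue.
> 2. Until the queue is empty, remove a point $u$ and request its estimates $\hat U(u)$. *Accept* $u$ if $\hat U_0(u)\ge T_\ell$ and $\hat U_i(u)\ge2\eta_\ell$ for all $i\ge1$. If $u$ is accepted, enqueue its neighbors that have not yet been enqueued in this phase.
> 3. Let $u^\ell$ be an accepted point with the largest $\hat U_0$. If no point was accepted, stop and return $\theta_0$.
> 4. Set $T_{\ell+1}=\hat U_0(u^\ell)-\Delta_\ell$. Let $S_{\ell+1}$ be the set of accepted points with $\hat U_0\ge T_{\ell+1}$.
>
> Return $\theta_{\rm out}=u^{\ell_*}$.

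**Parameters of the evaluator.** Let $J$ be the least positive integer such that

$$2^J>\Big(1+\frac{4J^2(1+M_g\bar G)^2}{\chi^2}\Big)^{d+1},\quad\text{where}\quad H=\Big\lceil\bar G\log\frac{200J\bar G^3}{\eta_*}\Big\rceil,\quad\chi=\frac{\eta_*}{8\sqrt J(\bar G^2+2HB)}.\tag{4}$$

For accuracy $\eta$, set

$$\beta=\frac{\delta}{\ell_*+1},\qquad\iota=\log\frac{4(m+1)|\mathcal G|^2}{\beta},\qquad\xi=\frac{\eta}{8\sqrt J},\qquad n=\Big\lceil\frac{144\,\bar G^6(J+\iota)}{\xi^2}\Big\rceil.\tag{5}$$

From now on, $\widetilde O$ hides only powers of logarithms of $d,m,\bar G,L,B,M_g,\Lambda,1/\nu,1/\varepsilon$ and $1/\delta$. In this notation $J=\widetilde O(d)$ and $\iota=\widetilde O(d)$.

## 4 Theoretical Guarantees

Section 4.1 states the approximation assumption. Sections 4.2 to 4.4 treat estimation, safety and optimality in turn. The proofs are in the appendices.

### 4.1 Assumptions

We first record why a different assumption is needed. Let $F_\theta=(1-\gamma)\mu^\theta(\psi_\theta\psi_\theta^\top)$ be the Fisher information.

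**Proposition 4.1 (Uniform Fisher non-degeneracy leaves nothing to learn).** Let Assumption 2.3 hold and fix a policy $\pi$. Suppose that for every $\theta\in\mathbb R^d$, the nonzero eigenvalues of $F_\theta$ are at least $\mu_F>0$ and

$$(1-\gamma)\,\mu^{\pi}\Big(\big(A_0^\theta-(1-\gamma)\langle\psi_\theta,F_\theta^\dagger\nabla V_0(\theta)\rangle\big)^2\Big)\le\varepsilon_{\rm bias}.$$

Then $V_0(\pi)-V_0(\theta)\le\bar G\sqrt{\varepsilon_{\rm bias}}$ for every $\theta$.

With $\pi$ optimal, these hypotheses follow from Assumptions 4.2 and 4.3 of Chen et al. (2026), whose optimality bound exceeds $\bar G\sqrt{\varepsilon_{\rm bias}}$. One can avoid the conclusion by imposing the hypotheses only at feasible parameters, as Ni and Kamgarpour (2025) do. The polynomial dependence on $1/\mu_F$ then remains.

We keep only an approximation condition. For $t\ge1$, let $Q_i^{t,u,v}(s,a)$ be the expected discounted sum of $r_i$ under the following rule: take $a$ in $s$ at time $0$, follow $\theta_0$ at times $1,\dots,t-1$, follow $u$ at time $t$, and follow $v$ afterwards. In particular, $Q_i^{1,v,v}=Q_i^v$.

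**Assumption 4.1 (Compatible approximation).** There are a known $B\ge1$ and a number $\zeta\ge0$ such that the following hold for $i=0,\dots,m$.

- **(a)** For each $\theta$, some $w$ with $\|w\|\le B$ satisfies $|A_i^\theta(s,a)-\langle\psi_\theta(s,a),w\rangle|\le\zeta$ for all $s,a$.
- **(b)** For each $t,u,v$, some $w$ with $\|w\|\le B$ satisfies $|Q_i^{t,u,v}(s,a)-Q_i^{t,u,v}(s,\theta_0)-\langle\psi_{\theta_0}(s,a),w\rangle|\le\zeta$ for all $s,a$.

Part (a) is the classical compatibility condition, measured in the supremum norm. Part (b) extends it to switched continuations. The assumption asks more of the approximation than a transfer error measured under $\pi^*$ alone, but it says nothing about how often any state is visited. Two cases show its scope.

*Log-linear policies.* Let $\pi_\theta\propto\pi_{\rm ref}\,e^{\langle\varphi,\theta\rangle}$, so that $\psi_\theta(s,a)=\varphi(s,a)-\varphi(s,\theta)$. The assumption holds with $\zeta=0$ if the action values above are linear in $\varphi$, with bounded coefficients, up to an arbitrary function of the state. This includes tabular softmax policies and linear MDPs.

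*Any smooth class with separate parameters at each step.* Suppose that episodes have $H_0$ steps, the state records the step, and each step has its own block of parameters. Then (a) implies (b), with $B$ replaced by $B\sqrt{H_0}$. Indeed, seen from step $k$, a switched continuation is a member of the class whose $k$-th block we may set to that of $\theta_0$. Apply (a) to this member, keep the $k$-th block of $w$, and concatenate over $k$.

Our results tolerate an approximation error

$$\zeta\le\frac{\eta_*}{\max\{200JH\bar G,\ 16\bar G\sqrt{(m+1)\Lambda}\}}.\tag{6}$$

Thus every accuracy is allowed when $\zeta=0$. In general, (6) allows $\varepsilon$ down to $\widetilde O\big((d\bar G+\sqrt{(m+1)\Lambda})\,\bar G^2\zeta/\nu\big)$.

In Sections 4.2 to 4.4, Assumptions 2.1–2.3, Assumption 4.1 and condition (6) are in force.

### 4.2 Estimation guarantees

Put $\zeta_1=2H\zeta+2\gamma^H\bar G^2$. By (4) and (6),

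$$\zeta_1\le\frac{\eta_*}{50J\bar G}\le1.\tag{7}$$

The next lemma makes (3) precise.

**Lemma 4.1 (Two factorizations).** There are vectors $w_i^v\in\mathbb R^d$ and $\omega_i^{u,v}\in\mathbb R^{d+1}$, depending only on the indicated indices, with $\|w_i^v\|\le B$ and $\|\omega_i^{u,v}\|\le\bar G^2+2HB$, such that the following holds. For every policy $\pi$ and $\tau\sim\pi$, each of the random variables

$$\langle z(\tau,u),w_i^v\rangle\qquad\text{and}\qquad\langle x(\tau),\omega_i^{u,v}\rangle$$

lies in a fixed interval of length $6\bar G^3$ and has mean within $2\bar G\zeta_1$ of $C_i(\pi,u,v)$.

**Theorem 4.1 (Evaluation with few deployments).** Run Algorithm 1 with accuracy $\eta\in[\eta_*,\bar G]$ on any adaptively chosen sequence of requests from $\mathcal G$. It executes only requested policies and makes fewer than $2J$ deployments. With probability at least $1-\beta$, every answer is within $\eta$ of $U(u)$ in all $m+1$ coordinates.

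### 4.3 Safe exploration

Let $\mathcal E$ be the event that every answer in every phase $\ell$ is $\eta_\ell$-accurate. By Theorem 4.1 and a union bound, $\mathbb P(\mathcal E)\ge1-\delta$.

**Theorem 4.2 (Safe exploration).** On $\mathcal E$, every policy executed by Algorithm 2, and also its output, belongs to the class and has all constraint margins at least $3\eta_*/4$.

### 4.4 Convergence and sample complexity

Algorithm 2 reaches only policies that are joined to $\theta_0$ by a feasible path. The next lemma shows that this is enough. Write $V=(V_0,\dots,V_m)$.

**Lemma 4.2 (A path to the optimum).** Let $\kappa=\eta_*/4$. There is a finite sequence $(\theta^{(k)},t_k)_{k=0}^N$, with $\theta^{(0)}=\theta_0$ and $0=t_0\le\dots\le t_N=1$, such that for all $k$

$$\big\|V(\theta^{(k)})-(1-t_k)V(\theta_0)-t_kV(\pi^*)\big\|\le3\kappa.$$

Moreover, $t_{k+1}-t_k\le\kappa/\bar G$, $\|\theta^{(k+1)}-\theta^{(k)}\|<h$ and $\|\theta^{(k)}-\theta_0\|\le\varrho$.

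The path depends on unknown quantities and is used only in the analysis.

**Theorem 4.3 (Global optimality).** On $\mathcal E$, the output of Algorithm 2 satisfies

$$V_0(\pi^*)-V_0(\theta_{\rm out})\le\varepsilon.$$

In addition, every policy $u$ executed in phase $\ell$ satisfies $V_0(\pi^*)-V_0(u)\le4\Delta_\ell$.

**Corollary 4.1 (Sample complexity and regret).** Let $\Gamma=(d^3\bar G^6+d^2L^2)\,\bar G^2/\nu^2$. With probability at least $1-\delta$, Algorithm 2 explores safely and returns a feasible $\varepsilon$-optimal policy. It executes $\widetilde O(d)$ distinct policies, and it uses

$$\widetilde O\Big(\frac{\Gamma}{\varepsilon^2}\Big)\ \text{trajectories}\qquad\text{and}\qquad\widetilde O\Big(\frac{(m+1)\,d^2L^2\bar G^2}{\nu^2\varepsilon^2}\Big)\ \text{human queries}.$$

Suppose further that $\zeta=0$ and $K\ge\Gamma$. Run the algorithm with $\varepsilon=\sqrt{\Gamma/K}$ and then keep executing its output. With probability at least $1-\delta$, the first $K$ episodes all use feasible policies, and their optimality gaps sum to $\widetilde O(\sqrt{\Gamma K})$.

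The number of queries cannot be improved in $d$, $\nu$ or $\varepsilon$, apart from logarithms.

**Theorem 4.4 (Lower bound).** Let $d\ge2$, $\nu\le1/8$ and $\varepsilon\le1/18$. There is a family of instances with $m=1$, $\gamma=1/2$ and Bradley–Terry links that satisfy all our assumptions with $\zeta=0$, $B=1$, $M_g=2$, $M_h=1$ and $\Lambda=O(d)$, and for which the following holds. If an algorithm makes at most $q$ queries and, on every instance, returns a feasible $\varepsilon$-optimal policy with probability at least $0.9$, then

$$q\ge\frac{(d-1)^2}{2700\,\nu^2\varepsilon^2}.$$

This holds even if the algorithm may execute infeasible policies and ask pairwise harmlessness queries.

**Remark 4.1 (The unconstrained case).** Consider an episodic MDP with $H_0\ge2$ steps in which the action values of all policies are linear in $d_0$ features. Weisz et al. (2023) proved that $\widetilde O(d_0^7H_0^{11}/\varepsilon^2)$ samples suffice when the reward of each step is observed.

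This problem fits our setting. Take $m=0$, $\nu=\bar G$, $\gamma=1-1/H_0$ and a log-linear class with $d=d_0H_0$, and multiply the reward at step $k$ by $\gamma^{H_0-k}$. When returns are observed numerically, a sample mean replaces Lemma 3.1, and Corollary 4.1 gives $\widetilde O(d_0^3H_0^9/\varepsilon^2)$ episodes. Only the total return of each episode is needed, and only the advantages of softmax policies have to be linear.

## 5 Conclusion

Compatible approximation and one strictly feasible policy suffice for safe exploration to the global constrained optimum. Fisher non-degeneracy, coverage and constraint qualifications are unnecessary. Up to logarithms, safety does not change how the worst-case number of human queries depends on $d$, $\nu$ and $\varepsilon$.

Three questions remain open. The search in Algorithm 2 may visit exponentially many grid points, and we do not know whether polynomial time is possible. We do not know whether the factor $d^3$ in the trajectory bound can be reduced to $d^2$. Finally, for classes that share parameters across steps, we do not know whether part (b) of Assumption 4.1 can be dropped.

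# Appendices

## A Related Work

**RLHF and Safe-RLHF.** Wang et al. (2023) reduce learning from preferences to learning from rewards, given a realizable reward class. Liu et al. (2026) analyze primal–dual methods from human feedback, with constraints met on average. Chen et al. (2026) introduced the problem studied here. Their algorithm is computationally efficient, and its leading terms do not depend explicitly on $d$. It needs Fisher non-degeneracy, a constraint qualification and control of the sampling seed, and its constants are exponential in $m$. Neither their assumptions nor ours imply the other set.

**Constrained MDPs and safe exploration.** With observed rewards, safety in every episode is known for tabular CMDPs (Liu et al., 2021; Bura et al., 2022) and linear CMDPs (Kitamura et al., 2025). For general parameterizations, Ni and Kamgarpour (2025) and Mondal and Aggarwal (2024) assume Fisher non-degeneracy. Tian et al. (2024) treat CMDPs with linear action values using a simulator with resets, without safety during training. The outward search of Algorithm 2 follows the safe-set expansion of Sui et al. (2015).

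**Exploration with linear action values.** Policy-cover methods (Agarwal et al., 2020) require good approximation of values that include an exploration bonus. Weisz et al. (2023) first showed that linearity of the true action values of all policies suffices online. Mhammedi (2024) gave an oracle-efficient algorithm.

The work of Weisz et al. is the closest to our evaluator. They observed that certain functions built from action gaps have linear backups, and that a failed prediction reveals a direction nearly orthogonal to the true parameters. Our null vectors use that idea. The cross advantage and its two factorizations replace their skipping construction and their regression of values. This is what allows trajectory-level feedback and the evaluation of arbitrary requests, which the safe search needs.

**Other tools.** The protocol of Theorem 4.1 is in the spirit of Li et al. (2008). Counting new directions by volume is standard (Abbasi-Yadkori et al., 2011; Jiang et al., 2017). Lemma 4.2 combines the relative-entropy analysis of natural policy gradient (Agarwal et al., 2021) with the steering rule of Blackwell (1956). Zeng et al. (2023) proved connectedness of superlevel sets for tabular and certain neural policies. Theorem 4.4 uses the usual hypercube argument for linear bandits.

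## B Fisher Non-Degeneracy (Proof of Proposition 4.1)

The functional $(1-\gamma)\mu^\pi$ is an expectation under a probability measure, and $\|F_\theta^\dagger\|\le1/\mu_F$. So (1) and the Cauchy–Schwarz inequality give, for every $\theta$,

$$V_0(\pi)-V_0(\theta)\le\bar G\sqrt{\varepsilon_{\rm bias}}+\frac{M_g}{\mu_F}\|\nabla V_0(\theta)\|.\tag{8}$$

Fix $\theta$ and run gradient *descent* from it: $\vartheta_0=\theta$ and $\vartheta_{k+1}=\vartheta_k-\nabla V_0(\vartheta_k)/M_V$. Step $k$ lowers $V_0$ by at least $\|\nabla V_0(\vartheta_k)\|^2/(2M_V)$. Since $V_0\ge0$, these gradients tend to zero.

Now $V_0(\pi)-V_0(\theta)\le V_0(\pi)-V_0(\vartheta_k)$. Apply (8) at $\vartheta_k$ and let $k\to\infty$. ∎

## C Estimation Guarantees

### C.1 Proof of Lemma 3.1

Fix $i$. For $\tau\sim\pi_u$, let $Y=R_i(\tau)-b_i$. For $l\ge0$, form $Y_l$ by averaging $4^l$ answers on $\tau$, clipping the average to $\sigma_i([-\bar G,\bar G])$, and applying $\sigma_i^{-1}$. Then

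$$\mathbb E(Y_l-Y)^2\le L^24^{-l}/4.$$

With $Y_{-1}=0$, it follows that $\mathbb E(Y_l-Y_{l-1})^2\le3L^24^{-l}$ for all $l\ge0$. For $l=0$ this uses $|Y_0|\le\bar G\le L$.

Let $l_*=\lceil\log_2(2L/\xi)\rceil$. For each $l\le l_*$, average $Y_l-Y_{l-1}$ over

$$n_l=\big\lceil192(l_*+1)L^24^{-l}/\xi^2\big\rceil$$

fresh trajectories, and add these averages. The sum has mean $\mathbb EY_{l_*}$ and variance at most $\xi^2/64$.

We have $|\mathbb EY_{l_*}-\mathbb EY|\le L2^{-l_*-1}\le\xi/4$ and $|\mathbb EY-U_i(u)|\le\gamma^H\bar G\le\xi/2$. By Chebyshev's inequality, the sum is within $\xi$ of $U_i(u)$ with probability at least $3/4$. Its numbers of queries and trajectories are both at most $2\sum_l4^ln_l=O((l_*+1)^2L^2/\xi^2)$.

Take the median of $O(\log(2(m+1)/\beta))$ independent repetitions and apply a union bound over $i$. The same trajectories can serve for all $i$. ∎

### C.2 Proof of Lemma 4.1

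Fix $i,u,v$ and drop the index $i$. Let $f(s,a)=Q^v(s,u)-Q^v(s,a)$, so that $|f|\le\bar G$ and $C(\pi,u,v)=\mu^\pi(f)$.

*Step 1 (first factorization).* Let $w^v$ be the vector that Assumption 4.1(b) provides for $Q^{1,v,v}=Q^v$. It does not depend on $u$. Averaging that inequality over $a\sim\pi_u(\cdot|s)$ and subtracting gives

$$|f(s,a)-\langle\phi(s,u)-\phi(s,a),w^v\rangle|\le2\zeta.$$

Hence $|\langle z(\tau,u),w^v\rangle|\le\bar G(\bar G+2\zeta)\le3\bar G^3$. The mean of this variable differs from $\mu^\pi(f)$ by at most $2\zeta\bar G+\gamma^H\bar G^2\le\bar G\zeta_1$.

*Step 2 (the function $f$ as a reward).* Let $Q_f$ and $A_f$ be the action value and the advantage of $\theta_0$ for the reward $f$. Then $|A_f|\le2\bar G^2$, and

$$Q_f(s,a)=f(s,a)+\sum_{t\ge1}\gamma^t\,\mathbb E\big[Q^v(s_t,u)-Q^v(s_t,\theta_0)\big],$$

where the process starts from $(s,a)$ and then follows $\theta_0$.

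The continuations that define $Q^{t,u,v}$ and $Q^{t,\theta_0,v}$ agree before time $t$, and both follow $v$ after time $t$. The $t$-th term of the sum therefore equals

$$Q^{t,u,v}(s,a)-Q^{t,\theta_0,v}(s,a).$$

To obtain $A_f$, subtract from each term its mean over $a\sim\pi_{\theta_0}(\cdot|s)$. We treat the centered terms in three groups.

- The term $f$ becomes $-(Q^v(s,a)-Q^v(s,\theta_0))$, to which Assumption 4.1(b) applies once.
- The assumption applies twice to each term with $1\le t<H$.
- The terms with $t\ge H$ contribute at most $2\gamma^H\bar G^2$ in total.

Adding the resulting vectors with their signs gives $\omega'\in\mathbb R^d$, independent of $\pi$, with

$$\|\omega'\|\le2HB,\qquad|A_f(s,a)-\langle\phi(s,a),\omega'\rangle|\le\zeta_1\quad\text{for all }s,a.$$

*Step 3 (second factorization).* By (1), $\mu^\pi(f)=\mu^{\theta_0}(f)+\mu^\pi(A_f)$. Put $\omega^{u,v}=(\mu^{\theta_0}(f),\omega')$. Its norm is at most $\bar G^2+2HB$.

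The variable $\langle x(\tau),\omega^{u,v}\rangle$ is within $\bar G(2\bar G^2+\zeta_1)\le3\bar G^3$ of the constant $\mu^{\theta_0}(f)$. Its mean differs from $\mu^\pi(f)$ by at most $\bar G\zeta_1+2\gamma^H\bar G^3\le2\bar G\zeta_1$. ∎

### C.3 Proof of Theorem 4.1

*Step 1 (number of deployments).* Given vectors $y_1,\dots,y_k$, let $\Sigma=\chi^2I+\sum_jy_jy_j^\top$. For any $y$, the coefficients $c_j=y_j^\top\Sigma^{-1}y$ satisfy

$$y-\sum_jc_jy_j=\chi^2\Sigma^{-1}y,\qquad\|c\|^2+\chi^2\|\Sigma^{-1}y\|^2=y^\top\Sigma^{-1}y.$$

So $y$ is spanned whenever $y^\top\Sigma^{-1}y\le1$. Appending an unspanned vector therefore more than doubles $\det\Sigma$. Consequently, if $k$ vectors of dimension at most $d+1$ and norm at most $M$ are each unspanned by their predecessors, then

$$2^k\le(1+kM^2/\chi^2)^{d+1}.$$

Each anchor vector $\hat x_j$ is unspanned by its predecessors and has norm at most $1+M_g\bar G$. By (4), the number of anchors never reaches $J$.

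Now suppose that line 3 appends $D=\sum_jc_j\hat z_j(u)$. The first coordinates of $\hat x$ and of all $\hat x_j$ equal $1$, so $|1-\sum_jc_j|\le\chi$. Since line 1 failed, $D$ is not spanned by the earlier null vectors. Also $\|D\|\le2\sqrt JM_g\bar G$. By (4), the number of null vectors never reaches $J$.

Each deployment extends one of the two lists. So there are fewer than $2J$ deployments, whatever the data.

*Step 2 (concentration).* Index all deployments by $j$, including those that do not create an anchor, with policies $u_j$ and averages $\hat x_j$ and $\hat z_j$. For fixed $i$ and $u,v\in\mathcal G$, consider the two sequences

$$e_j=\langle\hat z_j(u),w_i^v\rangle-C_i(u_j,u,v),\qquad e_j'=\langle\hat x_j,\omega_i^{u,v}\rangle-C_i(u_j,u,v).$$

The policy $u_j$ is determined before its trajectories are drawn. By Lemma 4.1 and Hoeffding's lemma, $e_j$ is a bias of size at most $2\bar G\zeta_1$ plus a conditionally centered sub-Gaussian term $Z_j$ with variance proxy $\varsigma^2=9\bar G^6/n$. Such a term satisfies

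$$\mathbb E\big[\exp(Z_j^2/(4\varsigma^2))\mid\text{past}\big]\le\sqrt2.$$

Set $Z_j=0$ for deployments that never occur. Then $\mathbb E\exp\big(\sum_{j\le2J}Z_j^2/(4\varsigma^2)\big)\le2^J$. By Markov's inequality, $\sum_jZ_j^2\le4\varsigma^2(J+\iota)$ with probability at least $1-e^{-\iota}$. On this event, (5) and (7) give

$$\|e\|\le6\bar G^3\sqrt{(J+\iota)/n}+2\sqrt{2J}\,\bar G\zeta_1\le\xi/2+\xi/2.$$

The same argument applies to $e'$. By a union bound, with probability at least $1-\beta/2$,

$$\|e\|\le\xi\quad\text{and}\quad\|e'\|\le\xi\qquad\text{for all }i\text{ and all }u,v\in\mathcal G.\tag{9}$$

By (4), $2\gamma^H\bar G\le\xi$, so Lemma 3.1 applies. With probability at least $1-\beta/2$, all estimates computed in line 2 are $\xi$-accurate.

Assume both events from now on. They do not refer to any coefficient vector, so the bounds below hold for data-dependent coefficients. We also use $\chi(\bar G^2+2HB)\le\xi$.

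*Step 3 (the null vectors are nearly null).* Let $D=\sum_jc_j\hat z_j(u)$ be appended on request $u$, and let $\hat x$ be the average from that deployment. Fix any $i$ and $v\in\mathcal G$, and write $\omega=\omega_i^{u,v}$. Consecutive quantities in the list

$$\langle D,w_i^v\rangle,\qquad\sum_jc_jC_i(u_j,u,v),\qquad\Big\langle\sum_jc_j\hat x_j,\omega\Big\rangle,\qquad\langle\hat x,\omega\rangle,\qquad C_i(u,u,v)$$

differ by at most $\xi$. The first two differences are bounded by (9) and $\|c\|\le1$. The third is at most $\chi\|\omega\|$. The fourth is a single coordinate of $e'$.

The last quantity is zero by (2). Hence

$$|\langle D,w_i^v\rangle|\le4\xi\qquad\text{for every null vector }D,\text{ every }i\text{ and every }v\in\mathcal G.\tag{10}$$

*Step 4 (accuracy).* Answers from line 4 are $\xi$-accurate. Consider an answer from line 1, with coefficients $c$.

The vector $\sum_jc_j\hat z_j(u)$ is within $\chi$ of a combination of fewer than $J$ null vectors, with coefficients of norm at most $1$. By (10) with $v=u$,

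$$\Big|\Big\langle\sum_jc_j\hat z_j(u),w_i^u\Big\rangle\Big|\le4\sqrt J\,\xi+\chi B.$$

By (9) and the first identity in (2),

$$\Big|\sum_jc_j\big(U_i(u)-U_i(u_j)\big)\Big|\le4\sqrt J\,\xi+\chi B+\xi.$$

Replacing $\sum_jc_jU_i(u)$ by $U_i(u)$ costs at most $\chi\bar G$. Replacing each $U_i(u_j)$ by its estimate costs at most $\sqrt J\xi$ in total. Since $\chi(B+\bar G)\le\xi$, the error of the answer is at most $5\sqrt J\xi+2\xi\le\eta$. ∎

## D Safe Exploration (Proof of Theorem 4.2)

On $\mathcal E$, a point accepted in phase $\ell$ has all margins at least $\eta_\ell\ge\eta_*$. Its neighbors have all margins at least $3\eta_*/4$. The point $\theta_0$ has all margins at least $\nu\ge\eta_*$.

Every request is $\theta_0$, a point accepted in the previous phase, or a neighbor of an accepted point. The evaluator executes only requested points, and $\tau_{\rm ref}$ is drawn from $\theta_0$. The output is $\theta_0$ or an accepted point. ∎

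## E Global Convergence and Sample Complexity

### E.1 Proof of Lemma 4.2

Let $y(t)=(1-t)V(\theta_0)+tV(\pi^*)$ and $\zeta'=\sqrt{m+1}\,\zeta$. By (6),

$$\bar G\zeta'\sqrt\Lambda\le\kappa/4.\tag{11}$$

*Step 1 (construction).* Let $N_0=\lceil\sqrt{m+1}\,\bar G/\kappa\rceil$. Start at $\theta=\theta_0$ and pass through the stages $t=1/N_0,2/N_0,\dots,1$. Consecutive targets $y(t)$ are at distance at most $\kappa$.

In stage $t$, put $g(\theta)=\|y(t)-V(\theta)\|$. As long as $g(\theta)>\kappa$, make the update

$$\lambda=\frac{y(t)-V(\theta)}{g(\theta)},\qquad w=\sum_{i=0}^m\lambda_iw_i,\qquad\theta\leftarrow\theta+\alpha w.$$

Here $w_i$ is the vector of Assumption 4.1(a) at the current $\theta$, and $\alpha>0$ is a small step size chosen below. Record the pair $(\theta,t)$ at the start (with $t=0$), at each change of stage, and after each update.

With $A=\sum_i\lambda_iA_i^\theta$, we have

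$$\langle\psi_\theta,w\rangle=A-E,\qquad|E|\le\zeta',\qquad\|w\|\le\sqrt{m+1}\,B.$$

*Step 2 (a potential that decreases).* For a stationary policy $\pi$, let $\mathrm{KL}_\pi(\theta)=\mu^\pi(\log\pi-\log\pi_\theta)\ge0$. Define

$$\Psi_t(\theta)=\mathrm{KL}_{\pi^*}(\theta)+\frac{1-t}{t}\,\mathrm{KL}_{\theta_0}(\theta).$$

This potential is nonnegative and nonincreasing in $t$. Its value at $\theta_0$ is at most $\bar G\Lambda$.

Let $\bar\mu=t\mu^{\pi^*}+(1-t)\mu^{\theta_0}$. By (1), $\bar\mu(A)=\langle\lambda,y(t)-V(\theta)\rangle=g(\theta)$. At every update, (11) therefore gives

$$\langle\nabla\Psi_t(\theta),w\rangle=-\frac1t\,\bar\mu(A-E)\le-\frac1t\big(g(\theta)-\bar G\zeta'\big)\le-\frac34\kappa.\tag{12}$$

*Step 3 (the distance to the target barely grows).* By the policy gradient theorem and the inequality $A(A-E)\ge-E^2/4$,

$$\langle\nabla g(\theta),w\rangle=-\mu^\theta\big(A(A-E)\big)\le\bar G\zeta'^2/4.\tag{13}$$

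*Step 4 (choice of the step size).* The gradient of $\Psi_t$ is Lipschitz with constant $N_0\bar GM_h$. The $V_i$ have bounded Lipschitz gradients, and for small $\alpha$ each update stays in the region $g\ge\kappa/2$. So the first-order expansions of $\Psi_t$ and $g$ along an update have remainders $O(\alpha^2)$, uniformly over all updates.

For small $\alpha$, (12) shows that each update lowers the potential by at least $\alpha\kappa/2$. A change of stage does not raise it. The number of updates over all stages is therefore at most $2\bar G\Lambda/(\alpha\kappa)$.

Thus the construction ends, and the total distance traveled is at most $2\sqrt{m+1}\,B\bar G\Lambda/\kappa=\varrho$. For small $\alpha$, each update moves by less than $h$.

By (13) and (11), the increases of $g$ caused by all updates sum to at most

$$\frac{\bar G^2\Lambda\zeta'^2}{2\kappa}+O(\alpha)\le\frac{\kappa}{32}+O(\alpha),$$

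which is at most $\kappa$ for small $\alpha$. Each stage begins with $g\le2\kappa$, so $g\le3\kappa$ throughout. Finally, the increments of $t$ are at most $1/N_0\le\kappa/\bar G$. ∎

### E.2 Proof of Theorem 4.3

Work on $\mathcal E$ and write $U^*=U_0(\pi^*)$. Since $\nu\le\bar G$, we have $\eta_\ell\le\Delta_\ell/8$.

*Step 1 (a path on the grid).* Round each $\theta^{(k)}$ of Lemma 4.2 coordinatewise to a point $p_k\in\mathcal G$. Then $p_0=\theta_0$, and consecutive points are equal or neighbors. Rounding changes each value by at most $\eta_*/8$. Since $\pi^*$ is feasible,

$$U_i(p_k)\ge(1-t_k)\nu-\eta_*\quad(i\ge1),\qquad U_0(p_k)\ge U^*-(1-t_k)\bar G-\eta_*.$$

Let $k_\ell$ be the last index with $1-t_k\ge2^{-\ell}$. For $k\le k_\ell$ we have $(1-t_k)\nu\ge4\eta_\ell$. For $k\ge k_\ell$ we have $(1-t_k)\bar G\le\Delta_\ell/2+\eta_*/4$. Hence

$$U_i(p_k)\ge3\eta_\ell\quad(k\le k_\ell,\ i\ge1),\qquad U_0(p_k)\ge U^*-\tfrac34\Delta_\ell\quad(k\ge k_\ell).\tag{14}$$

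*Step 2 (the search follows the path).* We show by induction that $p_{k_\ell}$ is accepted in phase $\ell$.

In phase $0$ we have $T_0=-\infty$. By (14), the points $p_0,\dots,p_{k_0}$ pass the margin test, so each is enqueued and accepted.

Suppose that the claim holds in phase $\ell<\ell_*$. The point $u^\ell$ is feasible, so $\hat U_0(u^\ell)\le U^*+\Delta_\ell/8$. Thus

$$T_{\ell+1}\le U^*-\tfrac78\Delta_\ell.$$

By (14), for $k\ge k_\ell$, any estimate of $U_0(p_k)$ made in phase $\ell$ or $\ell+1$ is at least $U^*-\frac78\Delta_\ell$. Therefore $p_{k_\ell}\in S_{\ell+1}$. Moreover, each $p_k$ with $k_\ell\le k\le k_{\ell+1}$ passes both tests in phase $\ell+1$. These points form a chain of neighbors, so all of them are enqueued and accepted.

*Step 3 (conclusion).* By Step 2 and (14), $\hat U_0(u^\ell)\ge U^*-\frac78\Delta_\ell$. Hence $U_0(u^\ell)\ge U^*-\Delta_\ell$. Taking $\ell=\ell_*$ proves the first claim.

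It also follows that $T_{\ell+1}\ge U^*-\frac{15}{8}\Delta_\ell$. A point $u$ requested in phase $\ell+1$ lies in $S_{\ell+1}$ or is a neighbor of a point accepted in that phase. Since $\eta_{\ell+1}+\eta_*/4\le\eta_\ell$, in both cases

$$U_0(u)\ge T_{\ell+1}-\eta_\ell\ge U^*-2\Delta_\ell=U^*-4\Delta_{\ell+1}.$$

In phase $0$, every gap is at most $\bar G\le4\Delta_0$. ∎

### E.3 Proof of Corollary 4.1

Safety and optimality follow from Theorems 4.2 and 4.3. There are $\ell_*+1=O(\log(2\bar G/\varepsilon))$ phases, each with fewer than $2J=\widetilde O(d)$ deployments.

In phase $\ell$ we have $\xi^{-2}=\widetilde O(d/\eta_\ell^2)$. By (5) and Lemma 3.1, one deployment uses $\widetilde O((d^2\bar G^6+dL^2)/\eta_\ell^2)$ trajectories and $\widetilde O((m+1)dL^2/\eta_\ell^2)$ queries.

Since $\eta_\ell=\nu\Delta_\ell/(8\bar G)$, phase $\ell$ uses

$$\widetilde O\Big(\frac{\Gamma}{\Delta_\ell^2}\Big)\ \text{trajectories}\qquad\text{and}\qquad\widetilde O\Big(\frac{(m+1)d^2L^2\bar G^2}{\nu^2\Delta_\ell^2}\Big)\ \text{queries}.$$

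Summing over $\ell$ and using $\Delta_{\ell_*}>\varepsilon/2$ gives the stated totals.

On $\mathcal E$, all executed policies are feasible, so their gaps are nonnegative. By Theorem 4.3, the gaps during training sum to $\sum_\ell\widetilde O(\Gamma/\Delta_\ell)=\widetilde O(\Gamma/\varepsilon)$. The later episodes add at most $K\varepsilon$. The choice $\varepsilon=\sqrt{\Gamma/K}$ gives the regret bound. ∎

## F Lower Bound (Proof of Theorem 4.4)

*Step 1 (the instances).* Put $k=d-1$, $\alpha=9\varepsilon\le1/2$ and $\Delta=2\nu\alpha/k$. There is one initial state, with actions $\{\bot\}\cup\{-1,1\}^k$. Every action leads to an absorbing state with zero rewards. For a hidden vector $y\in\{-1,1\}^k$, set $b_1=1/2$ and

$$r_0(\bot)=0,\qquad r_0(a)=1,\qquad r_1(\bot)=\tfrac12+2\nu,\qquad r_1(a)=\tfrac12-2\nu+\Delta\langle a,y\rangle.$$

All rewards lie in $[0,1]$.

Take the log-linear class with features $\varphi(\bot)=(1,0)$ and $\varphi(a)=(0,a/\sqrt k)$, and with zero features at the absorbing state. Assumption 2.3 holds with $M_g=2$ and $M_h=1$. Up to additive constants, the two rewards are linear in $\varphi$, with coefficients $(-1,0)$ and $(4\nu,\Delta\sqrt k\,y)$. Both have norm at most $1$, so Assumption 4.1 holds with $\zeta=0$ and $B=1$.

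Let $\theta_0$ play $\bot$ with probability $3/4$ and a uniform sign vector otherwise. Its margin is $\nu$, and $\Lambda=O(d)$.

*Step 2 (a good policy is correlated with $y$).* Suppose that a policy plays a sign vector with probability $p$, and that its conditional mean is $\bar a$. Take $\bar a=0$ if $p=0$. Let $c=\langle\bar a,y\rangle/k\in[-1,1]$.

The policy has value $p$, and it is feasible exactly when $p\le1/(2-\alpha c)$. The optimal value is $1/(2-\alpha)$. If $c\le1/2$, a feasible policy has gap at least

$$\frac1{2-\alpha}-\frac1{2-\alpha/2}\ge\frac\alpha8>\varepsilon.$$

So the output of a successful algorithm satisfies $\mathbb E_y[c]\ge0.9\cdot\frac12-0.1=0.35$ for every $y$.

*Step 3 (information).* The transitions do not depend on $y$, so only the queries carry information about it. Flipping one coordinate of $y$ changes the argument of the link in any query by at most $4\Delta$. For the logistic link, the relative entropy between answers with arguments $t$ and $t'$ is at most $(t-t')^2/8$.

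By the chain rule and Pinsker's inequality, the laws of the output under two such instances are within total variation distance $\Delta\sqrt q$. Pair each $y$ with its flip in coordinate $j$. This shows that the average over $y$ of $\mathbb E_y[\bar a_jy_j]$ is at most $\Delta\sqrt q$.

Averaging over $j$ gives $0.35\le\Delta\sqrt q$. Since $\Delta=18\nu\varepsilon/k$, we conclude that $q\ge k^2/(2700\,\nu^2\varepsilon^2)$. ∎
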